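# How far into the tails do self-normalized density bands reach? Exact thresholds and kernels that lower them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be a kernel estimator of a density $f$ on the line, with a polynomially small bandwidth $h_n$ and a smooth, compactly supported kernel normalized by $\int K=\int K^2=1$. We determine when the double exponential limit law holds for

$$\sqrt{nh_n}\,\sup\left\{\frac{|f_n(t)-\mathbb Ef_n(t)|}{\sqrt{f_n(t)}}\ :\ nh_nf_n(t)\ge s_n\right\},\qquad \log n\ll s_n\ll nh_n .$$

Let $m$ be the first index with $\int K^m\ne(2m-3)!!$. For positive, mildly smooth densities with regular tails the law holds if $s_n/(\log n)^{m/(m-2)}\to\infty$, and for power tails this condition is necessary. Every $m\ge3$ occurs for a symmetric unimodal $C^\infty$ probability kernel, while $m=\infty$ never occurs. Hence the choice of kernel alone lowers the threshold $(\log n)^3$ of Gaussian approximation to $(\log n)^{1+\varepsilon}$, but no single kernel does so for all $\varepsilon$. We also find the least size of the support of kernels with $m>2k$.

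*Key words and phrases.* Kernel density estimates, self-normalized sup norms, confidence bands, Cramér series, Gauss quadrature.

## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a density $f$ on $\mathbb R$, and the estimator

$$f_n(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big),\qquad h=h_n. \tag{1.1}$$

Giné, Koltchinskii and Sakhanenko [6] proved a double exponential limit law for the supremum of $|f_n-f|/f_n^\beta$, $0<\beta<1/2$, over a data-dependent set that grows to the whole line. On that set $nhf_n$, which is roughly the number of observations in a window, exceeds a power of $n$. We ask how small this number may be at the endpoint $\beta=1/2$, where the width of the resulting confidence band is everywhere proportional to the estimated standard error. Under the hypotheses below, and for power tails, the exact answer is $(\log n)^{m/(m-2)}$. The integer $m\geq3$ depends only on the kernel and can be prescribed at will.

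The limit law goes back to Bickel and Rosenblatt [3] for compact intervals and to [7] for weighted suprema on the line. These works use Gaussian approximation, and [6] treats the replacement of $f$ by $f_n$ in the denominator as a negligible perturbation. The Komlós–Major–Tusnády coupling has an error of order $\log n/\sqrt{nh}$, while the limit law lives on the scale $1/\sqrt{\log n}$. This route therefore needs $nh\gg(\log n)^3$, even on a compact interval; see [11] and [5] for related couplings. The same barrier appears for sums divided by the root of their sum of squares, when the third moment is not zero [15, Remark 2.2]. Portier [10] gives non-asymptotic, conservative bands on the whole line, and Imai [8] corrects the critical value of studentized bands. We know of no earlier result that keeps the Bickel–Rosenblatt constants exact below $(\log n)^3$.

Below that level the randomness of the denominator matters, and we use it to cancel the non-normality of the numerator. The numbers $(2j-3)!!$ are the cumulants of an inverse Gaussian law. Shuster [12] showed that if $S$ is inverse Gaussian with mean and variance $\lambda$, then $(S-\lambda)^2/S$ is exactly $\chi_1^2$. This is the source of the cancellation. Our other tools are also classical: Cramér's change of measure (applied to Poisson moving sums in [4]), upcrossings on a grid as in [9], the Chen–Stein bound [1], and Gauss quadrature [13]. No result of [6] or [7] is used in the proofs.

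We now list the hypotheses, writing $|\cdot|$ for Lebesgue measure and $D_a=\{t:f(t)\ge1/a\}$.

**(D)** $f$ is continuous, positive, and monotone near $-\infty$ and near $+\infty$. The function $a\mapsto|D_a|$ is regularly varying at infinity with index $\rho\ge0$. For every $r>0$,
$$\sup_{f(t)\ge h^r,\ |y|\le h}\Big|\frac{f(t+y)}{f(t)}-1\Big|=o\Big(\frac1{|\log h|}\Big)\quad\text{as }h\to0 .$$

The last requirement is taken from [6]. Normal densities satisfy (D) with $\rho=0$, and Student densities with $\rho>0$.

**(K)** $K$ is of class $C^4$, vanishes outside some interval $[-R/2,R/2]$, and $\int K=\int K^2=1$. We put $\kappa_j=\int K^j$ and $\omega=\|K'\|_2$.

The kernel may take negative values. The condition $\int K^2=1$ can always be met by a dilation, which only multiplies $h$ by a constant.

**(H)** $n^{-1}\le h_n\le n^{-\tau}$ for some $\tau>0$.

For comparison, we end this introduction with the result of [6].

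**Theorem 0** ([6, Theorem 1]). *Let $0<\beta<1/2$ and $a_n=O((nh)^\theta)$ with $\theta<1$, $a_n\to\infty$. Under the regularity, integrability and bias conditions of [6], there are $\hat A_n$, computed from the sample, such that*
$$\hat A_n\Big(\frac{\sqrt{nh}}{\|K\|_2\|f_n\|_\infty^{1/2-\beta}}\sup_{f_n(t)\ge1/a_n}\frac{|f_n(t)-f(t)|}{f_n^\beta(t)}-\hat A_n\Big)$$
*converges in law to the distribution $\exp\{-e^{-x}\}$.*

## 2. The limit theorem

Fix $\beta\in[0,1/2]$ and, for $J\subset\mathbb R$, set

$$M_n(J)=\sqrt{nh}\,\sup_{t\in J}\frac{|f_n(t)-\mathbb Ef_n(t)|}{f_n(t)^\beta\,(\mathbb Ef_n(t))^{1/2-\beta}}. \tag{2.1}$$

The quotient is $\infty$ where $f_n$ or $\mathbb Ef_n$ is not positive. The main case is $\beta=1/2$, where (2.1) is the endpoint of the family in Theorem 0, centered at the mean. The other values are included to show that this endpoint is special. For them (2.1) has $\mathbb Ef_n(t)$ in place of $\|f_n\|_\infty$, and $\beta=0$ is the case of known variance.

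The function $I_\beta(y)=\tfrac12y^2(1+y)^{-2\beta}$, $y>-1$, is strictly convex, since with $s=1+y$
$$2I_\beta''=(2-2\beta)(1-2\beta)s^{-2\beta}+4\beta(1-2\beta)s^{-1-2\beta}+2\beta(1+2\beta)s^{-2-2\beta}>0 .$$
Expand its Legendre transform near zero:
$$\Lambda_\beta(\theta)=\sup_{y>-1}\big(\theta y-I_\beta(y)\big)=\sum_{j\ge2}\gamma_j(\beta)\frac{\theta^j}{j!}.$$
By Lagrange inversion the $\gamma_j$ are polynomials in $\beta$, with $\gamma_2=1$ and $\gamma_3=6\beta$. We have $\gamma_j(0)=0$ for $j\ge3$. Also $\Lambda_{1/2}(\theta)=1-\theta-\sqrt{1-2\theta}$, so that
$$\gamma_j(1/2)=(2j-3)!!=1,\ 3,\ 15,\ 105,\dots\qquad(j=2,3,4,5,\dots).$$
Define

$$m=m_\beta(K)=\min\{j\ge3:\kappa_j\ne\gamma_j(\beta)\},\qquad d=\kappa_m-\gamma_m(\beta). \tag{2.2}$$

Theorem 2 below shows that $m$ is finite. Given $s_n>0$, put $a_n=nh/s_n$, $\hat D_n=\{t:f_n(t)\ge1/a_n\}$ and

$$\hat A_n=\Big(2\log\frac{\omega|\hat D_n|}{\pi h}\Big)^{1/2},\qquad A_n=\Big(2\log\frac{\omega|D_{a_n}|}{\pi h}\Big)^{1/2},\qquad z_n=\frac{d}{m!}\,\frac{A_n^m}{s_n^{m/2-1}} .$$

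Here $\hat A_n$ is the analogue for $\beta=1/2$ of the constant in Theorem 0. It contains no correction term. Finally, let $G_m(x)=\cosh x$ for odd $m$ and $G_m(x)=e^x$ for even $m$. For $\rho>0$ put
$$\Gamma(z)=\int_0^1G_m(zw^{m/2-1})\,\rho w^{\rho-1}dw,$$
and define $\Gamma(\pm\infty)\in\{0,\infty\}$ by taking limits.

**Theorem 1.** *Assume (D), (K) and (H), and let $s_n/\log n\to\infty$ and $a_n\to\infty$.*

(a) *If $s_n/(\log n)^{m/(m-2)}\to\infty$, then for all $x\in\mathbb R$*
$$\Pr\big\{\hat A_n\big(M_n(\hat D_n)-\hat A_n\big)\le x\big\}\to\exp\{-e^{-x}\}. \tag{2.3}$$

(b) *Let $\rho>0$. If $z_n\to z\in[-\infty,\infty]$, then the probability in (2.3) tends to $\exp\{-\Gamma(z)e^{-x}\}$. In particular, the condition in (a) is necessary for (2.3).*

The next theorem says which thresholds occur.

**Theorem 2.** *Let $K$ range over the kernels satisfying (K), with $R$ arbitrary.*

(a) *$m_\beta(K)<\infty$ for every $K$ and every $\beta\in[0,1/2]$.*

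(b) *For every $m\ge3$ there is a symmetric unimodal $C^\infty$ probability kernel with $m_{1/2}(K)=m$ and with either prescribed sign of $d$. The same holds for each $\beta$ in a left neighborhood of $1/2$ that depends on $m$.*

(c) *For each fixed $\beta\in[0,1/2)$, $\ \sup_Km_\beta(K)<\infty$.*

(d) *For every $k\ge1$,*
$$\inf\big\{\,|\{K\neq0\}|\ :\ m_{1/2}(K)>2k\,\big\}=L_k:=\frac{(2k)!!}{(2k-1)!!}-1\sim\sqrt{\pi k},$$
*and the infimum is the same over symmetric unimodal $C^\infty$ probability kernels.*

Thus, for $\beta=1/2$ and any $\varepsilon>0$, a suitable kernel gives (2.3) with $s_n=(\log n)^{1+\varepsilon}$. When $\rho>0$, every kernel fails for some $\varepsilon>0$, and for each $\beta<1/2$ there is an $\varepsilon>0$ for which all kernels fail.

Theorem 2 is proved in Section 3, independently of this section. Theorem 1 will follow from three lemmas and a result for non-random intervals, Theorem 3.

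Let
$$\Lambda(\theta)=\int(e^{\theta K}-1-\theta K)\,dx=\sum_{j\ge2}\kappa_j\frac{\theta^j}{j!},\qquad I(y)=\sup_\theta\big(\theta y-\Lambda(\theta)\big).$$
Let $y(z)$ be the inverse of the increasing map $y\mapsto y(1+y)^{-\beta}$, and put $\psi(z)=I(y(z))$. These functions are analytic near zero, and $y(z)=z+O(z^2)$.

**Lemma 1.** *As $z\to0$, $\ \psi(z)=z^2/2-dz^m/m!+O(|z|^{m+1})$.*

*Proof.* For small $y$, let $\theta$ and $\theta_*$ maximize $\theta y-\Lambda(\theta)$ and $\theta y-\Lambda_\beta(\theta)$ respectively. Both are $y+O(y^2)$, and the second maximum is $I_\beta(y)$. Inserting each maximizer in the other problem gives
$$-(\Lambda-\Lambda_\beta)(\theta_*)\le I(y)-I_\beta(y)\le-(\Lambda-\Lambda_\beta)(\theta).$$
By (2.2), both bounds equal $-dy^m/m!+O(|y|^{m+1})$. Finally, $I_\beta(y(z))=z^2/2$. □

Define

$$p(\lambda,u)=\frac{\omega}{2\pi}\Big(e^{-\lambda\psi(u/\sqrt\lambda)}+e^{-\lambda\psi(-u/\sqrt\lambda)}\Big). \tag{2.4}$$

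Suppose $u\to\infty$ and $u^2/\lambda\to0$. The exponents in (2.4) are then asymptotic to $-u^2/2$. Differentiating them shows that $p$ changes by a factor $1+o(1)$ if $u$ is changed by $o(1/u)$, or if $\lambda$ is changed by a factor $1+o(u^{-2})$. We call this the *stability* of $p$.

In the next lemma everything except $K$, $R$ and $\beta$ may depend on $n$.

**Lemma 2.** *Let $R\le T\le4R$. Let $\Pi$ be a Poisson process whose intensity $\nu$ satisfies $|\nu/\lambda-1|\le\varepsilon$ on $[-R,T+R]$. Put $S(t)=\int K(t-x)\,\Pi(dx)$ and $\mu=\mathbb ES$. Suppose that $u\to\infty$, $u^2/\lambda\to0$ and $\varepsilon u^2\to0$. Let $F$ be the event that*

$$\mu\,y(-u/\sqrt\mu)\le S-\mu\le\mu\,y(u/\sqrt\mu) \tag{2.5}$$

*fails at some $t\in[0,T]$. Then $\Pr(F)\sim Tp(\lambda,u)$.*

*Proof.* Put $Y=(S-\mu)/\sqrt\lambda$. Since $\mu=\lambda(1+O(\varepsilon))$ on $[0,T]$, the bounds in (2.5), divided by $\sqrt\lambda$, equal $\sqrt\lambda\,y(\pm u/\sqrt\lambda)+O(\varepsilon u)$, and $\varepsilon u=o(1/u)$. So $F$ lies between two events of the form
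$$\{\max Y>v_+\}\cup\{\min Y<-v_-\},$$
with extrema over $[0,T]$ and with constants $v_\pm\sim u$ satisfying $\lambda I(\pm v_\pm/\sqrt\lambda)=\lambda\psi(\pm u/\sqrt\lambda)+o(1)$. We will prove that for every $v\sim u$

$$\Pr\{\max Y>v\}\sim\frac{\omega T}{2\pi}\,e^{-\lambda I(v/\sqrt\lambda)}. \tag{2.6}$$

The proof of (2.6) does not use $\int K=1$, so it applies to $-Y$ as well. It then remains only to bound the intersection of the two events.

Call a probability *negligible* if it is eventually below $e^{-(1+c)u^2/2}$ for a fixed $c>0$. A sum of $O(u^2)$ such terms is of smaller order than the right side of (2.6).

*Step 1: two bounds.* For $g$ supported in $[-R,T+R]$ write $W(g)=\lambda^{-1/2}\int g\,(d\Pi-\nu\,dx)$. For $a>0$,
$$\log\mathbb Ee^{aW(g)}\le\tfrac12a^2(1+\varepsilon)\|g\|_2^2\,e^{a\|g\|_\infty/\sqrt\lambda}.$$
Hence, if $\|g\|_\infty=O(1)$, $\|g\|_2\le\sigma$ with $\sigma>0$ fixed, and $0<b=O(u)$, then

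$$\Pr\{W(g)\ge b\}\le\exp\{-b^2/(2\sigma^2)+o(u^2)\}. \tag{2.7}$$

Apply Doob's inequality, with the same exponential moment bound, to the martingale $V(x)=W(1_{[-R,x]})$ and to $-V$, taking $\sigma^2=6R$. It shows that the event $\Omega=\{\sup|V|\le\sqrt{12R}\,u\}$ has a negligible complement. Integration by parts gives $Y^{(k)}(t)=\int K^{(k+1)}(t-x)V(x)\,dx$ for $k\le3$. So there is a constant $B$, depending only on $K$ and $R$, such that

$$|Y''|\le Bu\quad\text{and}\quad|Y'''|\le Bu\qquad\text{on }[0,T],\text{ on the event }\Omega. \tag{2.8}$$

We also need the function $r(t)=\int K(x)K(x+t)\,dx$. It is continuous and compactly supported, and $|r(t)|<1$ for $t\ne0$ by the equality case of the Cauchy–Schwarz inequality. Therefore $\inf r>-1$, and $\sup_{|t|\ge\eta}r(t)<1$ for every $\eta>0$.

*Step 2: one upcrossing.* Fix $\delta>0$. Let $q=T/\lceil Tu/\delta\rceil$, so that $q\le\delta/u$ and $qu\to\delta$. Put $t_j=jq$ and $U_j=\{Y(t_{j-1})\le v<Y(t_j)\}$ for $1\le j\le T/q$. All estimates below are uniform in $j$.

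Let $\theta$ solve $\Lambda'(\theta)=v/\sqrt\lambda$ and put $a=\theta\sqrt\lambda$. Then $\theta\to0$ and $a\sim u$. Let $Q$ be the probability measure with density proportional to $e^{aY(t_j)}$. Under $Q$ the process $\Pi$ is Poisson with intensity $e^{\theta K(t_j-x)}\nu(x)$. The integrand defining $\Lambda$ is non-negative, so
$$\log\mathbb Ee^{aY(t_j)}=(1+O(\varepsilon))\lambda\Lambda(\theta)=\lambda\Lambda(\theta)+o(1).$$
With $\xi=Y(t_j)-v$ and $\zeta=(Y(t_j)-Y(t_{j-1}))/q$, it follows that

$$\Pr(U_j)\sim e^{-\lambda I(v/\sqrt\lambda)}\,\mathbb E_Q\big[e^{-a\xi};\,0<\xi\le q\zeta\big]. \tag{2.9}$$

We have $\mathbb E_Q\xi=\sqrt\lambda\,\Lambda'(\theta)(1+O(\varepsilon))-v\to0$. The variable $\zeta$ is $W(g_q(t_j-\cdot))$, where
$$g_q(x)=\frac{K(x)-K(x-q)}q=K'(x)-\frac q2K''(x)+O(q^2).$$
Now $\int K'(e^{\theta K}-1)=0$ and $-\int K''(e^{\theta K}-1)=\theta\int K'^2e^{\theta K}$. Hence
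$$\mathbb E_Q\zeta=\sqrt\lambda\int g_q\,(e^{\theta K}-1)+O(\varepsilon u)=\frac{qa}2\int K'^2e^{\theta K}+O(q^2u+\varepsilon u)\to\frac{\delta\omega^2}2 .$$
Since $\int KK'=0$, the covariance matrix of $(\xi,\zeta)$ under $Q$ tends to $\operatorname{diag}(1,\omega^2)$.

Write $\Pi$, under $Q$, as a superposition of $\lceil\lambda\rceil$ i.i.d. Poisson processes. Then $(\xi,\zeta)$ is a sum of $\lceil\lambda\rceil$ i.i.d. vectors whose centered third absolute moments are $O(\lambda^{-3/2})$. By the Berry–Esseen theorem for convex sets [2], its law and the normal law with the same mean and covariance differ by $O(\lambda^{-1/2})=o(1/u)$, uniformly over convex sets. The expectation in (2.9) equals
$$\int_0^\infty e^{-w}\,Q\{0<\xi\le\min(w/a,\,q\zeta)\}\,dw,$$
and the sets involved are convex. If $\varphi_n$ denotes the density of the normal law, the expectation is therefore
$$\frac1a\iint_{0<w\le aqz}e^{-w}\varphi_n(w/a,z)\,dw\,dz+o(1/u)\ \sim\ \frac{\mathbb E(1-e^{-\delta\zeta_0})^+}{u\sqrt{2\pi}},$$
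by dominated convergence, where $\zeta_0$ is $N(\delta\omega^2/2,\omega^2)$. Summing over $j$ gives

$$\sum_j\Pr(U_j)\sim c_\delta Te^{-\lambda I(v/\sqrt\lambda)},\qquad c_\delta=\frac{\mathbb E(1-e^{-\delta\zeta_0})^+}{\delta\sqrt{2\pi}}, \tag{2.10}$$

and $c_\delta\to\omega/(2\pi)$ as $\delta\to0$. The same change of measure gives $\Pr\{Y(0)>v\}=O(1/u)\,e^{-\lambda I(v/\sqrt\lambda)}$.

*Step 3: two upcrossings.* We show that $\Pr(U_i\cap U_j)$ is negligible, uniformly in $i<j$. Let $\eta=\omega^2/(3B)$.

Suppose $t_j-t_i\ge\eta$. The event implies $Y(t_i)+Y(t_j)>2v$. This sum is $W(g)$ with $\|g\|_2^2=2+2r(t_j-t_i)$, which is bounded away from $4$. So (2.7) applies.

Suppose $t_j-t_i<\eta$. On the event, $Y(t_{j-1})$ is smaller than both $Y(t_i)$ and $Y(t_j)$. So $Y$ has a local minimum in $(t_i,t_j)$, where $Y''\ge0$. On $\Omega$, (2.8) then gives $Y''(t_i)\ge-\omega^2u/3$, and thus $Y''(t_i)+\omega^2Y(t_i)\ge\omega^2v/2$ for large $n$. Consequently, for any $b>0$,
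$$Y(t_i)+b\big(Y''(t_i)+\omega^2Y(t_i)\big)\ge(1+b\omega^2/2)\,v .$$
The function $K_1=K''+\omega^2K$ is orthogonal to $K$. So the left side is $W(g)$ with $\|g\|_2^2=1+b^2\|K_1\|_2^2$. For a small fixed $b$ this is less than $(1+b\omega^2/2)^2$, and (2.7) applies again.

*Step 4: conclusion.* The event $\{\max_{j\geq0}Y(t_j)>v\}$ is the union of $\{Y(0)>v\}$ and the $U_j$. By Steps 2 and 3 and Bonferroni's inequalities, its probability is asymptotic to $c_\delta Te^{-\lambda I(v/\sqrt\lambda)}$. On $\Omega$, (2.8) gives
$$0\le\max_{[0,T]}Y-\max_jY(t_j)\le Buq^2/8\le B\delta^2/(8u).$$
Lowering $v$ by $B\delta^2/(8u)$ multiplies $e^{-\lambda I(v/\sqrt\lambda)}$ by $e^{B\delta^2/8}+o(1)$. Letting $n\to\infty$ and then $\delta\to0$ proves (2.6).

Finally, if $\max Y>v_+$ and $\min Y<-v_-$ both hold on $\Omega$, then $Y(t_i)-Y(t_j)\ge(2-o(1))u$ for some $i,j$. This difference is $W(g)$ with $\|g\|_2^2=2-2r(t_i-t_j)$, which is bounded away from $4$. By (2.7), each of these $O(u^2)$ events has negligible probability. □

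**Theorem 3.** *Assume (K) and (H). Let $J_n$ be compact intervals with $\liminf|J_n|>0$, $\sup_{J_n}f=O(1)$, $nh\inf_{J_n}f/\log n\to\infty$ and*
$$\sup_{t\in J_n,\ |y|\le5Rh}\Big|\frac{f(t+y)}{f(t)}-1\Big|=o(1/\log n).$$
*If $u=u_n>0$ and $u^2\asymp\log n$, then*
$$\Pr\{M_n(J_n)\le u\}-e^{-\Sigma_n}\to0,\qquad\text{where}\quad\Sigma_n=\frac1h\int_{J_n}p(nhf(t),u)\,dt .$$

*Proof.* The event $M_n(J_n)\le u$ says exactly that (2.5) holds throughout $J_n$ with $S=nhf_n$ and $\mu=nh\,\mathbb Ef_n$. Divide $J_n$ into consecutive blocks of equal length $Th$, with $R\le T\le2R$. Since $|J_n|\le1/\inf_{J_n}f$, there are at most $n$ blocks. Let $\lambda_j$ be the value of $nhf$ at the left end of the $j$th block.

*Poisson sample.* Let $N(\cdot)$ be a unit-rate Poisson counting process independent of the $X_i$. Replace the sum over $i\le n$ in $S$ by the sum over $i\le N(n)$; this does not change $\mu$. Let $F_j$ be the event that (2.5) fails on the $j$th block.

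Rescale by $h$ and apply Lemma 2 to one block and to two adjacent blocks. Since the lemma holds for arbitrary sequences, we obtain, uniformly in $j$,
$$\Pr(F_j)\sim Tp(\lambda_j,u),\qquad\Pr(F_j\cup F_{j+1})\sim2Tp(\lambda_j,u).$$
By stability, $\Pr(F_j\cap F_{j+1})=o(\Pr(F_j))$ and $\Sigma:=\sum_j\Pr(F_j)\sim\Sigma_n$. Each $F_j$ is independent of the family $\{F_k:|k-j|\ge2\}$. In this situation [1, Theorem 1] states that
$$\big|\Pr\{\text{no }F_j\text{ occurs}\}-e^{-\Sigma}\big|\le\frac1\Sigma\Big(\sum_{|j-k|\le1}\Pr(F_j)\Pr(F_k)+2\sum_j\Pr(F_j\cap F_{j+1})\Big).$$
The right side tends to zero. Moreover, $\Sigma\sim\Sigma_n$ implies $e^{-\Sigma}-e^{-\Sigma_n}\to0$, whatever the size of $\Sigma_n$.

*Fixed sample size.* Put $N_\pm=N(n\pm\sqrt n\log n)$. With probability tending to one, $N_-\le n\le N_+$. On this event the two versions of $S$ differ on the $j$th block by at most $\|K\|_\infty\xi_j$, where $\xi_j$ counts the $X_i$ with $N_-<i\le N_+$ that lie within $Rh/2$ of the block. The variable $\xi_j$ is Poisson with mean $O(\lambda_j\log n/\sqrt n)$.

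If $\lambda_j\le n^{1/4}$, this mean is eventually at most $n^{-1/5}$, so $\Pr\{\xi_j\ge10\}\le n^{-2}$. If $\lambda_j>n^{1/4}$, we use Chernoff's bound $\Pr\{\xi_j>2\mathbb E\xi_j+2\log n\}\le n^{-2}$ and $\lambda_j/n=O(h)$. With probability tending to one, therefore,
$$\max_j\frac{\xi_j}{\sqrt{\lambda_j}}\le\frac{10}{\min_j\sqrt{\lambda_j}}+O(\sqrt h\log n)+2n^{-1/8}\log n=o(1/u).$$
The derivatives in $u$ of the two bounds in (2.5) are asymptotic to $\pm\sqrt{\lambda_j}$. So the change in $S$ is absorbed by a change of $o(1/u)$ in $u$. By stability, this multiplies $\Sigma_n$ by $1+o(1)$. □

Under the assumptions of Theorem 1, for each fixed $c>0$ the set $D_{ca_n}$ is eventually a compact interval. It satisfies the hypotheses of Theorem 3, because on it $nhf\ge s_n/c$ and $f\ge 1/(cn)\geq h^{1/\tau}/c$.

**Lemma 3.** *Under the assumptions of Theorem 1, for each $\eta\in(0,1)$,*
$$\Pr\{D_{(1-\eta)a_n}\subset\hat D_n\subset D_{(1+\eta)a_n}\}\to1 .$$

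*Proof.* Let $C=16R\|K\|_\infty$, which is at least $16$. Apply Theorem 3 to $J_n=D_{Ca_n}$ and $u=2\sqrt{\log n}$. Here $\Sigma_n\le n\cdot n^{-2+o(1)}\to0$, so (2.5) holds on $J_n$ with probability tending to one. Since $u^2/\mu\to0$ and $\mathbb Ef_n/f\to1$ uniformly on $J_n$, we get $\sup_{J_n}|f_n/f-1|\to0$ in probability. It remains to show that $\hat D_n\subset J_n$ with probability tending to one.

If $t\in\hat D_n\setminus J_n$, at least $s_n/\|K\|_\infty$ observations lie within $Rh/2$ of $t$. By (D), applied at the endpoints of $J_n$, they all belong to $O=\{f\le2/(Ca_n)\}$. So some $X_i$ has at least $s_n/\|K\|_\infty-1$ other observations in $O$ within distance $Rh$. Given $X_i$, the number of such observations is binomial with mean at most
$$\frac{4Rnh}{Ca_n}=\frac{s_n}{4\|K\|_\infty}.$$
By Chernoff's bound and a union bound over $i$, the probability is at most $ne^{-c's_n}$ for some $c'>0$. This tends to zero. □

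*Proof of Theorem 1.* We have $|D_{a_n}|\to\infty$ and $|D_{a_n}|/h\le a_n/h\le n$. So $A_n^2\asymp\log n$ by (H), and the condition in (a) is equivalent to $z_n\to0$.

Lemma 3 and regular variation give $|\hat D_n|/|D_{a_n}|\to1$ in probability. Hence
$$\hat A_n+x/\hat A_n=A_n+(x+o_P(1))/A_n .$$
Put $P_n(c,x)=\Pr\{M_n(D_{ca_n})\le A_n+x/A_n\}$. By Lemma 3 again, for each $\eta\in(0,1)$ the probability in (2.3) lies between

$$P_n(1+\eta,x-\eta)-o(1)\quad\text{and}\quad P_n(1-\eta,x+\eta)+o(1). \tag{2.11}$$

We evaluate $P_n(c,x)$ by Theorem 3, with $u=A_n+x/A_n$. Let $t$ be uniformly distributed on $D_{ca_n}$ and put $V_n=1/(ca_nf(t))\in(0,1]$, so that $nhf(t)=s_n/(cV_n)$. We have
$$\frac{\omega|D_{ca_n}|}{\pi h}\,e^{-u^2/2}\to c^\rho e^{-x}.$$
Together with (2.4) and Lemma 1, this gives

$$\Sigma_n\sim c^\rho e^{-x}\ \mathbb E\Big[\frac12\sum_\pm\exp\Big\{(\pm1)^m(1+o(1))\,z_n\,(cV_n)^{m/2-1}\Big\}\Big], \tag{2.12}$$

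where the $o(1)$ terms are uniform in $t$. If $z_n\to0$, the expectation tends to $1$. Letting $\eta\to0$ in (2.11) proves (a).

Now let $\rho>0$ and $z_n\to z$. For $0<w\le1$,
$$\Pr\{V_n\le w\}=|D_{wca_n}|/|D_{ca_n}|\to w^\rho .$$
For finite $z$, the expectation in (2.12) therefore tends to $\Gamma(c^{m/2-1}z)$, and $\Gamma$ is continuous. For infinite $z$, note that the limit law of $V_n$ has no atom at $0$. If $m$ is even and $z=-\infty$, the expectation tends to $0$ by bounded convergence. In the other cases it tends to $\infty$. Letting $\eta\to0$ in (2.11) gives the limit in (b).

If $z_n$ does not tend to $0$, it has a subsequential limit $z\ne0$. Then $\Gamma(z)\ne1$, because $G_m(zw^{m/2-1})-1$ has a constant strict sign for $0<w\le1$. So (2.3) fails. □

For $\beta=1/2$, the mean $\mathbb Ef_n$ may be replaced by $f$ in Theorem 1 whenever
$$\sup_{D_{2a_n}}|\mathbb Ef_n-f|/\sqrt f=o\big((nh\log n)^{-1/2}\big).$$
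Indeed, by Lemma 3 and its proof, $M_n(\hat D_n)$ then changes by $o_P(1/A_n)$. The bias condition holds, for instance, when $K$ is symmetric, $f$ is a normal or Student density, and $nh^5\log n\to0$. Under the bias condition and the hypotheses of Theorem 1(a),
$$f_n(t)\pm\big(\hat A_n+x/\hat A_n\big)\sqrt{f_n(t)/(nh)},\qquad t\in\hat D_n,$$
is a confidence band for $f$ of asymptotic level $\exp\{-e^{-x}\}$.

The same argument gives the exact bandwidth condition in the setting of [3].

**Corollary 1.** *Assume (K), (H) and $nh/\log n\to\infty$. Let $f$ be positive and Hölder continuous on a neighborhood of $[0,1]$, and put $B_n=(2\log(\omega/(\pi h)))^{1/2}$. Then $B_n(M_n([0,1])-B_n)$ converges in law to the distribution $\exp\{-e^{-x}\}$ if and only if $nh/(\log n)^{m/(m-2)}\to\infty$.*

*Proof.* Apply Theorem 3 to $J_n=[0,1]$ and $u=B_n+x/B_n$. Then (2.12) holds with $c=1$, $z_n=dB_n^m(nh)^{1-m/2}/m!$ and $V_n=1/f(t)$, where $t$ is uniform on $[0,1]$. Along any subsequence on which $z_n\to z\in[-\infty,\infty]$, we get $\Sigma_n\to e^{-x}\int_0^1G_m(zf^{1-m/2})\,dt$. This equals $e^{-x}$ exactly when $z=0$. □

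For a probability kernel $\kappa_3>0$, so $m_0(K)=3$. With the variance known, the threshold in Corollary 1 is therefore always $(\log n)^3$ for such kernels. The lower thresholds for $\beta=1/2$ are produced by estimating the variance.

## 3. The kernels

We use the following form of Gauss quadrature [13, §3.4]. Let $Z$ be standard normal, so that $\mathbb EZ^{2(j-1)}=(2j-3)!!$, with $(-1)!!=1$. For each $N$, the $N$-point rule for the law of $Z^2$ has distinct positive nodes $x_i$ and positive weights $p_i$, and it is exact up to degree $2N-1$. With $w_i=p_i/x_i$ this reads

$$\sum_{i=1}^Nw_ix_i^j=(2j-3)!!,\qquad1\le j\le2N. \tag{3.1}$$

The next lemma turns such a rule into a smooth kernel.

**Lemma 4.** *Let $0<x_1<\dots<x_N$, $w_i>0$ and $\varepsilon>0$. Every vector close enough to $(\sum_iw_ix_i^j)_{1\le j\le N}$ equals $(\int K^j)_{1\le j\le N}$ for some symmetric unimodal $C^\infty$ function $K\ge0$ whose support has length at most $\sum_iw_i+\varepsilon$.*

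*Proof.* Fix a monotone $C^\infty$ function on $[0,1]$ that goes from $1$ to $0$ and has all its derivatives equal to zero at both ends. Let $K$ be even. On $[0,\infty)$, let it take the values $x_N,\dots,x_1$ on successive plateaus of lengths $w_N'/2,\dots,w_1'/2$, and then vanish. Follow each plateau by an affine copy of the fixed function, of length $\eta$, that descends to the next value.

The support of $K$ has length $\sum_i w_i'+2N\eta$, and
$$\int K^j=\sum_iw_i'x_i^j+\eta e_j,$$
where $e_j$ depends on neither $w'$ nor $\eta$. The Vandermonde matrix $(x_i^j)_{1\le i,j\le N}$ is invertible. So for small $\eta$ and a nearby target vector, these linear equations have a solution $w'$ close to $w$, and hence positive. □

*Proof of Theorem 2.* (b) Take $N=m$ in (3.1) and apply Lemma 4 to the vector
$$\big(1,\ \gamma_2(\beta),\dots,\gamma_{m-1}(\beta),\ \gamma_m(\beta)+d\big).$$
It is close to $((2j-3)!!)_{j\le m}$ when $\beta$ is close to $1/2$ and $d\ne0$ is small.

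(c) For $\beta=0$ we have $\kappa_4>0=\gamma_4(0)$, so $m_0(K)\le4$. Let $0<\beta<1/2$. Then $I_\beta''>0$ and $I_\beta'$ maps $(-1,\infty)$ onto $\mathbb R$, so $\Lambda_\beta$ is real analytic on the whole line. Also $I_\beta(y)\sim y^{2-2\beta}/2$ as $y\to\infty$, with $2-2\beta>1$. Hence $\Lambda_\beta(\theta)$ grows at most polynomially as $\theta\to\infty$.

Suppose that $m_\beta(K_i)\to\infty$ for some sequence of kernels, the value $\infty$ being allowed. Let $\pi_i$ be the image under $K_i$ of the probability measure $K_i^2(x)\,dx$. Its $j$th moment is $\int K_i^{j+2}$, which equals $\gamma_{j+2}(\beta)$ for large $i$. So a subsequence converges weakly to a law $\pi$ with moments $\gamma_{j+2}(\beta)$. Since $\Lambda_\beta''$ is analytic at zero,
$$\int e^{\theta x}\,\pi(dx)=\Lambda_\beta''(\theta)$$
for small $|\theta|$. The Laplace transform of a positive measure is singular at each finite endpoint of its interval of convergence [14, Chapter II, Theorem 5b]. The identity therefore holds for all real $\theta$. The mean of $\pi$ is $\gamma_3(\beta)=6\beta$, so Jensen's inequality gives $\Lambda_\beta''(\theta)\ge e^{6\beta\theta}$. This contradicts the polynomial growth of $\Lambda_\beta$.

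(a) For $\beta<1/2$ this follows from (c). For $\beta=1/2$, note that $|\kappa_j|\le\|K\|_\infty^{j-2}$, whereas $(2j-3)!!$ grows faster than any exponential.

(d) This is an extremal problem of Chebyshev–Markov type. Let $m_{1/2}(K)>2k$, and let $P(x)=xP_1(x)$ be a polynomial of degree at most $k$. Then $1_{\{K\ne0\}}\ge2P(K)-P(K)^2$, and the integral of the right side involves only $\kappa_1,\dots,\kappa_{2k}$. Hence

$$|\{K\ne0\}|\ge2\,\mathbb EP_1(Z^2)-\mathbb E\big[Z^2P_1(Z^2)^2\big]. \tag{3.2}$$

Expand $zP_1(z^2)=\sum_{j<k}b_jH_{2j+1}(z)$ in monic Hermite polynomials, for which $\mathbb EH_l(Z)^2=l!$. The recursion $H_{2j+1}=zH_{2j}-2jH_{2j-1}$ gives $\mathbb E[H_{2j+1}(Z)/Z]=(-1)^j(2j)!!$. The right side of (3.2) is thus
$$\sum_{j<k}\big(2b_j(-1)^j(2j)!!-b_j^2(2j+1)!\big).$$
Its maximum over the $b_j$ is
$$\sum_{j<k}\frac{(2j)!!}{(2j+1)!!}=\sum_{j<k}\Big(\frac{(2j+2)!!}{(2j+1)!!}-\frac{(2j)!!}{(2j-1)!!}\Big)=L_k .$$
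This proves the lower bound, and $L_k\sim\sqrt{\pi k}$ is Wallis' formula.

Conversely, take the rule (3.1) with $N=k$, and choose $P$ with $P(0)=0$ and $P(x_i)=1$ for all $i$. Then $\sum w_i=\sum w_i(2P(x_i)-P(x_i)^2)$. By (3.1) this is the right side of (3.2), so $\sum w_i\le L_k$. Mix this rule with the $2k$-point rule, in proportions $1-\varepsilon$ and $\varepsilon$. The mixture has at least $2k$ nodes and satisfies the equations in (3.1) for $j\le2k$. Lemma 4, applied to its own moment vector, gives a symmetric unimodal $C^\infty$ probability kernel with $m_{1/2}(K)>2k$ and support of length at most $L_k+O(\varepsilon)$. □

Log-concave kernels gain nothing at $\beta=1/2$. If $K$ is log-concave with mode $x_0$, integrating $K((x+x_0)/2)^2\ge K(x)K(x_0)$ gives $\|K\|_\infty\le2$. Then $\kappa_3\le2<3$, so $m_{1/2}(K)=3$.

A simple example that does gain comes from the two-point rule. It has heights $3-\sqrt6$ and $3+\sqrt6$, on sets of lengths about $1.650$ and $0.017$, so it is a box with a narrow spike. Its power integrals are $1,1,3,15,81$, against the required $1,1,3,15,105$. The smooth kernels built from it in the proof of (d) have $m=5$ when $\varepsilon$ and $\eta$ are small, and their threshold is $(\log n)^{5/3}$.

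Part (d) measures the price of going further. At equal variance, a kernel with $m_{1/2}(K)>2k$ needs a window at least $L_k$ times as long as that of the uniform kernel. All our statements are asymptotic and concern a fixed smooth kernel. We do not know whether kernels that change with $n$ can give (2.3) for every $s_n\gg\log n$.
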